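# Adaptive algorithm for the SCFPP of demicontractive operators with ergodic data: sharp conditions for almost sure strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the strong convergence theorem of Kitkuan, Kumam, Berinde and Padcharoen from fixed operators to a measurable family, possibly uncountable, sampled along a stationary ergodic sequence. We assume separable Hilbert spaces, a consistent problem, demiclosedness, common demicontractive coefficients and uniform bounds on the viscosity data. We need no continuity of the demicontractive operators, no error bound, and no bound or moment for the norms of the linear operators linking the two spaces. For nonincreasing, nonsummable viscosity weights $\alpha_n$ that are small relative to the relaxation parameters, the self-adaptive algorithm converges in mean square. It converges almost surely for all ergodic data if and only if $\alpha_n=O(1/n)$, for all data with strong mixing rate $O(j^{-s})$ if and only if $\sum\alpha_n^{1+s}<\infty$, and for all independent data if and only if $\alpha_n\log n\to0$.

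**Key Words:** demicontractive operator, split common fixed point problem, self-adaptive step size, ergodic sampling, Hilbert space.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given $S:H_1\to H_1$ and $T:H_2\to H_2$, the *split common fixed point problem* (**SCFPP**) of Censor and Segal [7] is:

$$\text{find } x^*\in F(S)\ \text{ such that }\ Ax^*\in F(T).$$

For metric projections this is the split feasibility problem, solved by the algorithm of Byrne [4]. Moudafi [17] treated demicontractive operators with a step size depending on $\|A\|$. Yao, Liou and Postolache [23] used a self-adaptive step instead.

Kitkuan, Kumam, Berinde and Padcharoen [13] combined such a step with the viscosity method of Marino and Xu [16]:

$$\begin{cases}y_n=x_n-\rho_n[x_n-Sx_n+A^*(I-T)Ax_n],\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n.\end{cases}\tag{1.1}$$

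Their Theorem 3.4 asserts strong convergence to $u^*=P_\Omega(I-D+\gamma f)u^*$, where $\Omega$ is the solution set. It assumes that $S,T$ are Lipschitz and demicontractive, $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$. Related deterministic results concern countable families [10], outer approximations [6] and averaged schemes [2].

When measurements arrive one at a time, the operators change at every step and may never be repeated. Following the stochastic feasibility model of Butnariu and Flåm [3], we consider the problem:

$$\text{find } x^*\ \text{ such that }\ x^*\in F(S_\xi)\ \text{ and }\ A_\xi x^*\in F(T_\xi)\ \text{ for almost every }\xi.\tag{1.2}$$

Nedić [18] and Wang and Bertsekas [21, 22] solved optimization problems and variational inequalities over sampled constraints. They work in finite dimensions, with an error bound and square summable steps, and [22] allows Markov sampling from a finite family. Iiduka [12] studied stochastic Halpern-type methods for finitely many nonexpansive constraints. Arbitrary families with independent sampling appear in [8, 11], and Madariaga [15] obtained strong convergence to the best approximation by a stochastic Haugazeau method.

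We run (1.1) with all five operators $S,T,A,D,f$ drawn along a stationary ergodic sequence. Under hypotheses (A1)–(A6) and conditions (i), (ii) of Section 3, which require $\{\alpha_n\}$ to be nonincreasing, we prove convergence in mean square. We also determine exactly when strong convergence holds almost surely throughout each of the following classes.

| Class of data | Necessary and sufficient condition |
|---|---|
| stationary ergodic | $\sup_n n\alpha_n<\infty$ |
| strongly mixing at rate $O(j^{-s})$, $s>0$ | $\sum_n\alpha_n^{1+s}<\infty$ |
| independent, or uniformly mixing | $\alpha_n\log n\to0$ |

To our knowledge, strong convergence for arbitrary ergodic constraints without an error bound is new even for metric projections. Constant data give the theorem of [13] in a corrected form, without Lipschitz continuity or square summability (Corollary 3.7).

Several ingredients are classical. Weights $1/n$ were used for linear regression from ergodic samples by Györfi [9]. Weights $o(1/\log n)$ and blocks of unit total weight are standard in stochastic approximation [1]. Our tail estimate under polynomial mixing is of Fuk–Nagaev type [20]. The main new step is Lemma 3.3. It turns demiclosedness of the individual operators into a statement about windows of data that holds for all trajectories at once, so the iterate may depend on future samples in any way.

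## 2 Preliminaries

We write $F(T)$ for the fixed point set and $\rightharpoonup$ for weak convergence. Let $T$ be a self-mapping of a Hilbert space with $F(T)\ne\emptyset$.

a) $T$ is *demicontractive* with coefficient $\beta<1$ if $\|Tx-p\|^2\le\|x-p\|^2+\beta\|x-Tx\|^2$ for all $x$ and all $p\in F(T)$.

b) $I-T$ is *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

**Remark 2.1.** The inequality in a) can be written as

$$\langle x-Tx,x-p\rangle\ge\tfrac{1-\beta}{2}\|x-Tx\|^2.\tag{2.1}$$

Any $p$ satisfying (2.1) for all $x$ is a fixed point: take $x=p$. Hence $F(T)$ is closed and convex.

**Definition 2.2.** Let $(\Xi,\mathcal A,\nu)$ be a probability space. A *stream* is a stationary ergodic sequence $\{\xi_n\}_{n\ge0}$ of $\Xi$-valued random variables with common law $\nu$. Put

$$\operatorname{mix}(j)=\sup|\mathbb P(U\cap W)-\mathbb P(U)\mathbb P(W)|,\qquad \varphi(j)=\sup|\mathbb P(W\mid U)-\mathbb P(W)|.$$

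The suprema run over all $n$, all events $U$ of positive probability determined by $\xi_0,\dots,\xi_n$, and all events $W$ determined by $\xi_{n+j},\xi_{n+j+1},\dots$. The stream is *strongly mixing* if $\operatorname{mix}(j)\to0$, and *uniformly mixing* if $\varphi(j)\to0$.

We use three standard results.

**Lemma 2.3** (ergodic theorem [14]). Let $g$ be a bounded measurable map from $\Xi^m$ to a separable Hilbert space. For every stream, almost surely,

$$\frac1n\sum_{j<n}g(\xi_j,\dots,\xi_{j+m-1})\to\mathbb E\,g(\xi_0,\dots,\xi_{m-1}).$$

**Lemma 2.4** [5, Theorem III.23]. Let $X$ be a complete separable metric space. The projection onto $\Xi$ of a set in $\mathcal A\otimes\mathcal B(X)$ belongs to the $\nu$-completion of $\mathcal A$.

**Lemma 2.5** (Azuma's inequality). If $Y_1,\dots,Y_N$ are martingale differences with $|Y_i|\le c_i$, then $\mathbb P(\sum Y_i>t)\le\exp(-t^2/(2\sum c_i^2))$ for $t>0$.

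## 3 The Main Results

Fix $(\Xi,\mathcal A,\nu)$. In the following hypotheses the constants $r,k,\gamma,\beta,\mu$ do not depend on $\xi\in\Xi$.

(A1) $H_1$ and $H_2$ are separable real Hilbert spaces.

(A2) Each $A_\xi:H_1\to H_2$ is bounded and linear.

(A3) Each $D_\xi:H_1\to H_1$ is linear, $\langle D_\xi x,x\rangle\ge r\|x\|^2$ with $r>0$, and $\sup_\xi\|D_\xi\|<\infty$.

(A4) Each $f_\xi:H_1\to H_1$ is $k$-Lipschitz, $\sup_\xi\|f_\xi(0)\|<\infty$, $\gamma>0$ and $\gamma k<r$.

(A5) $S_\xi:H_1\to H_1$ and $T_\xi:H_2\to H_2$ are demicontractive with coefficients $\beta,\mu\in[0,1)$, and $I-S_\xi$, $I-T_\xi$ are demiclosed at $0$.

(A6) The five operators are jointly measurable in $\xi$ and their argument, and (1.2) has a solution.

Put $\theta=\min\{1-\beta,1-\mu\}$ and

$$\Omega_\xi=F(S_\xi)\cap A_\xi^{-1}F(T_\xi),\qquad \Omega=\{x:\ x\in\Omega_\xi\text{ for }\nu\text{-almost every }\xi\}.$$

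The set $\Omega$ is closed and convex, by Remark 2.1 and because countable unions of null sets are null. Let $\bar Dx=\int D_\xi x\,d\nu$ and $\bar f(x)=\int f_\xi(x)\,d\nu$. Since $\bar D-\gamma\bar f$ is Lipschitz and strongly monotone, there is a unique point

$$u^*=P_\Omega(I-\bar D+\gamma\bar f)u^*.$$

Set $v_\xi=\gamma f_\xi(u^*)-D_\xi u^*$, $\bar v=\int v_\xi\,d\nu$ and $V=\sup_\xi\|v_\xi\|<\infty$. Then

$$\langle\bar v,z-u^*\rangle\le0\quad\text{for all }z\in\Omega.\tag{3.1}$$

Finally, write

$$w_\xi(x)=x-S_\xi x+A_\xi^*(I-T_\xi)A_\xi x,\qquad R_\xi(x)=\|x-S_\xi x\|^2+\|(I-T_\xi)A_\xi x\|^2.$$

Let $q_\xi(x)=R_\xi(x)/\|w_\xi(x)\|$, with $q_\xi(x)=0$ when $w_\xi(x)=0$. These maps are jointly measurable by (A1) and (A6).

**Algorithm 3.1.** Fix a nonrandom $x_0\in H_1$ and numbers $\alpha_n\in(0,1)$, $\sigma_n>0$. Given $x_n$ and the sample $\xi_n$ of a stream, compute

$$\begin{cases}y_n=x_n-\rho_nw_{\xi_n}(x_n),\\ x_{n+1}=\alpha_n\gamma f_{\xi_n}(x_n)+(I-\alpha_nD_{\xi_n})y_n,\end{cases}\qquad \rho_n=\sigma_n\frac{R_{\xi_n}(x_n)}{\|w_{\xi_n}(x_n)\|^2}.$$

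If $w_{\xi_n}(x_n)=0$, take $\rho_n=0$ and continue.

We abbreviate $q_n=q_{\xi_n}(x_n)$. The analysis rests on three lemmas. The first collects the usual estimates for this step size; compare [13, 23].

**Lemma 3.2.** If $u^*\in\Omega_\xi$, then for every $x$,

$$\frac{R_\xi(x)}{1+\|A_\xi\|^2}\le q_\xi(x)^2\le\frac4{\theta^2}\|x-u^*\|^2.\tag{3.2}$$

If $u^*\in\Omega_{\xi_n}$, then $\|y_n-x_n\|=\sigma_nq_n$ and

$$\|y_n-u^*\|^2\le\|x_n-u^*\|^2-\sigma_n(\theta-\sigma_n)q_n^2.\tag{3.3}$$

*Proof.* Applying (2.1) to $S_\xi$ and $T_\xi$ gives

$$\langle w_\xi(x),x-u^*\rangle\ge\tfrac\theta2R_\xi(x).$$

This proves the upper bound in (3.2), and shows that $w_\xi(x)=0$ forces $R_\xi(x)=0$. The lower bound follows from $\|w_\xi(x)\|^2\le(1+\|A_\xi\|^2)R_\xi(x)$. Expanding $\|y_n-u^*\|^2$ and using the displayed inequality gives (3.3). □

**Lemma 3.3.** Let $B$ be the closed ball with centre $u^*$ and radius $\Delta$, and let $\varepsilon\in(0,1)$. For every stream there are $m\ge1$, $\delta>0$ and a measurable set $G\subset\Xi^m$ with

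$$\mathbb P\big((\xi_0,\dots,\xi_{m-1})\notin G\big)\le\varepsilon\tag{3.4}$$

and with the following property. If $(\zeta_0,\dots,\zeta_{m-1})\in G$, and $z_0,\dots,z_{m-1}\in B$ satisfy $\|z_j-z_0\|\le\delta$ and $q_{\zeta_j}(z_j)\le\delta$ for all $j$, then

$$\frac1m\sum_{j<m}\langle v_{\zeta_j},z_j-u^*\rangle\le3\varepsilon.$$

*Proof.* Take an orthonormal basis $\{e_i\}_{i\ge1}$ of $H_1$. The metric $d(x,y)=\sum_i2^{-i}|\langle x-y,e_i\rangle|$ induces the weak topology on $B$, and $d(x,y)\le\|x-y\|$. The set

$$K=\{z\in B:\langle\bar v,z-u^*\rangle\ge\varepsilon\}$$

is $d$-compact, and it misses $\Omega$ by (3.1). For $z\in K$ and $t>0$ let

$$E(z,t)=\{\xi:\ q_\xi(y)>t\text{ for all }y\in B\text{ with }d(y,z)\le2t\}.$$

By Lemma 2.4, applied to its complement, this set belongs to the completion of $\mathcal A$.

Suppose that $u^*\in\Omega_\xi$ and that $\xi\notin E(z,1/l)$ for all $l\ge1$. Then there are $y_l\rightharpoonup z$ with $q_\xi(y_l)\to0$, and (3.2) gives $R_\xi(y_l)\to0$. Since also $A_\xi y_l\rightharpoonup A_\xi z$, demiclosedness yields $z\in\Omega_\xi$. But $z\notin\Omega_\xi$ on a set of positive measure. Therefore some $E(z,1/l)$ has positive measure.

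By compactness, $K$ is covered by finitely many open $d$-balls, with centres $c_i$ and radii $t_i$, such that each $E(c_i,t_i)$ contains a set $E_i\in\mathcal A$ with $\nu(E_i)>0$. (The cover is empty if $K$ is.) Choose $\delta>0$ with $V\delta\le\varepsilon$ and $\delta\le t_i$ for all $i$. Let $G$ consist of the $m$-tuples that have a coordinate in each $E_i$ and satisfy

$$\Delta\Big\|\frac1m\sum_{j<m}v_{\zeta_j}-\bar v\Big\|\le\varepsilon.$$

By Lemma 2.3, (3.4) holds when $m$ is large.

Now let $\zeta_j,z_j$ be as in the statement. If $z_0\in K$, choose $i$ with $d(z_0,c_i)<t_i$ and then $j$ with $\zeta_j\in E_i$. We get $d(z_j,c_i)\le2t_i$, so $q_{\zeta_j}(z_j)>t_i\ge\delta$, a contradiction. Thus $z_0\notin K$, and

$$\frac1m\sum_{j<m}\langle v_{\zeta_j},z_j-u^*\rangle\le V\delta+\Delta\Big\|\frac1m\sum_{j<m}v_{\zeta_j}-\bar v\Big\|+\langle\bar v,z_0-u^*\rangle\le3\varepsilon.\qquad\square$$

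The third lemma controls the windows outside $G$. The *weight* of a set $J$ of indices is $\sum_{n\in J}\alpha_n$. When $\sum\alpha_n=\infty$, divide the indices into consecutive blocks $I_l=[n_l,n_{l+1})$, with $n_0=0$, ending each block as soon as its weight reaches $1$. Every block has weight in $[1,2]$, and $n_l\ge l$. We consider three cases:

(a) $\sup_n n\alpha_n<\infty$;

(b) $\operatorname{mix}(j)=O(j^{-s})$ and $\sum_n\alpha_n^{1+s}<\infty$ for some $s>0$;

(c) the stream is uniformly mixing and $\alpha_n\log n\to0$.

**Lemma 3.4.** Let $\{\alpha_n\}$ be nonincreasing with $\sum\alpha_n=\infty$. Let $G$ satisfy (3.4) with $\varepsilon\in(0,1)$, and let $b_n$ be the indicator of the event $(\xi_n,\dots,\xi_{n+m-1})\notin G$. In each of the cases (a)–(c),

$$\limsup_{l\to\infty}\sum_{n\in I_l}\alpha_nb_n\le C_0\varepsilon\quad\text{almost surely},$$

where the constant $C_0$ does not depend on $\varepsilon$, $m$ or $G$.

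*Proof.* (a) Put $U_n=2\varepsilon n-\sum_{j<n}b_j$. By Lemma 2.3, almost surely $0\le U_n\le2\varepsilon n$ for all large $n$. We have $b_n=2\varepsilon+U_n-U_{n+1}$. Summation by parts and monotonicity give, for large $l$,

$$\sum_{n\in I_l}\alpha_nb_n\le4\varepsilon+\alpha_{n_l}U_{n_l}\le\big(4+2\sup_nn\alpha_n\big)\varepsilon.$$

(b) Monotonicity gives $\sum_l\alpha_{n_{l+1}}^s\le\sum_n\alpha_n^{1+s}<\infty$. Write $t=\alpha_{n_l}$. By the Borel–Cantelli lemma it suffices to prove

$$\mathbb P\Big(\sum_{n\in I_l}\alpha_nb_n>9\varepsilon\Big)=O(t^s),\tag{3.5}$$

where implied constants are independent of $l$.

Put $s'=\min\{s,1/2\}$, fix an integer $p\ge s/s'$, and let $h=\varepsilon/p$. For large $l$ we have $t\le h$. Cut $I_l$ into consecutive pieces of weight at most $2h$, all but the last having weight at least $h$. There are at most $2/h+1$ pieces, and all but the last contain at least $h/t$ indices. Call a piece $J$ *bad* if

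$$\sum_{n\in J}\alpha_n(b_n-\mathbb Eb_n)>\varepsilon h.$$

The mixing assumption gives $|\operatorname{Cov}(b_n,b_{n+j})|=O((1+j)^{-s'})$. For $n\in J$, separating $j\le1/t$ from $j>1/t$, we obtain

$$\sum_{j\ge0,\ n+j\in J}\alpha_{n+j}(1+j)^{-s'}\le t\sum_{0\le j\le1/t}(1+j)^{-s'}+2t^{s'}=O(t^{s'}).$$

Hence $\sum_{n\in J}\alpha_nb_n$ has variance $O(t^{s'})$. By Chebyshev's inequality, $J$ is bad with probability $O(t^{s'})$.

Take $p$ pairwise nonadjacent pieces. The samples that determine whether they are bad are separated by at least $\lceil h/t\rceil-m$ indices. So all $p$ are bad with probability at most

$$O(t^{ps'})+(p-1)\operatorname{mix}(\lceil h/t\rceil-m)=O(t^s).$$

The number of such choices is bounded independently of $l$, and any $2p$ pieces include $p$ pairwise nonadjacent ones. Thus, outside an event of probability $O(t^s)$, fewer than $2p$ pieces are bad. In that case

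$$\sum_{n\in I_l}\alpha_nb_n\le2\varepsilon+2p\cdot2h+(2/h+1)\varepsilon h\le9\varepsilon,$$

which proves (3.5).

(c) Choose $j$ with $\varphi(j)\le\varepsilon$ and put $N=m+j$. Let $\hat b_n$ be the conditional expectation of $b_n$ given $b_{n-N},b_{n-2N},\dots$. Then $\hat b_n\le2\varepsilon$ almost surely.

Along each residue class modulo $N$, the variables $\alpha_n(b_n-\hat b_n)$ are martingale differences. Also $\sum_{n\in I_l}\alpha_n^2\le2\alpha_{n_l}\le2\alpha_l$. Applying Lemma 2.5 to each class at level $\varepsilon/N$ gives

$$\mathbb P\Big(\sum_{n\in I_l}\alpha_nb_n>5\varepsilon\Big)\le N\exp\Big(-\frac{\varepsilon^2}{4N^2\alpha_l}\Big).$$

This is summable in $l$ because $\alpha_l\log l\to0$. The Borel–Cantelli lemma completes the proof. □

**Theorem 3.5.** Assume (A1)–(A6) and the following conditions:

(i) $\{\alpha_n\}$ is nonincreasing and $\sum_n\alpha_n=\infty$;

(ii) $\sigma_n<\theta$ for all large $n$, and $\dfrac{\alpha_n}{\sigma_n(\theta-\sigma_n)}\to0$.

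Then, for every stream, the iterates of Algorithm 3.1 satisfy $\mathbb E\|x_n-u^*\|^2\to0$. In each of the cases (a)–(c), they also converge strongly to $u^*$ almost surely.

*Proof.* We work on the event of probability one on which $u^*\in\Omega_{\xi_n}$ for all $n$. Put

$$\kappa=\tfrac12(r-\gamma k),\qquad\lambda_n=\sigma_n(\theta-\sigma_n),\qquad a_n=\|x_n-u^*\|^2.$$

Condition (ii) implies $\alpha_n\to0$. In Steps 1–3, all constants and all thresholds for "large $n$" are nonrandom.

**Step 1.** *The iterates stay in a nonrandom ball.* We have $\|I-\alpha D_\xi\|^2\le1-2\alpha r+\alpha^2\|D_\xi\|^2$. Hence, for large $n$ and all $\xi$,

$$\sigma_n<\theta,\qquad\alpha_nr\le\tfrac12,\qquad\|I-\alpha_nD_\xi\|\le1-\alpha_n(\gamma k+\kappa).$$

Write $x_{n+1}-u^*=h_n+\alpha_nv_{\xi_n}$, where

$$h_n=(I-\alpha_nD_{\xi_n})(y_n-u^*)+\alpha_n\gamma\big(f_{\xi_n}(x_n)-f_{\xi_n}(u^*)\big).$$

For large $n$,

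$$\|h_n\|\le\big(1-\alpha_n(\gamma k+\kappa)\big)\|y_n-u^*\|+\alpha_n\gamma k\|x_n-u^*\|.\tag{3.6}$$

Together with (3.3), this gives

$$\|x_{n+1}-u^*\|\le(1-\kappa\alpha_n)\|x_n-u^*\|+\alpha_nV\le\max\{\|x_n-u^*\|,V/\kappa\}.$$

For the finitely many earlier indices, Lemma 3.2 gives $\|y_n-u^*\|\le(1+2\sigma_n/\theta)\|x_n-u^*\|$, so (A3) and (A4) provide nonrandom bounds there too. Thus $\|x_n-u^*\|\le\Delta$ for all $n$, with a constant $\Delta$. It follows that, for some constant $C$ and large $n$,

$$q_n\le2\Delta/\theta,\qquad\|x_{n+1}-x_n\|\le q_n+C\alpha_n.\tag{3.7}$$

**Step 2.** *An inequality for one iteration.* The coefficients in (3.6) are nonnegative and sum to $1-\kappa\alpha_n\le1$, and the first is at least $1/2$. Convexity of the square and (3.3) yield

$$\|h_n\|^2\le(1-\kappa\alpha_n)a_n-\tfrac12\lambda_nq_n^2.$$

By (3.7),

$$\begin{aligned}a_{n+1}&\le\|h_n\|^2+2\alpha_n\langle v_{\xi_n},x_{n+1}-u^*\rangle\\&\le\|h_n\|^2+2\alpha_n\langle v_{\xi_n},x_n-u^*\rangle+2V\alpha_nq_n+2VC\alpha_n^2.\end{aligned}$$

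Since $2V\alpha_nq_n\le\frac14\lambda_nq_n^2+4V^2\alpha_n^2/\lambda_n$, for large $n$ we obtain

$$a_{n+1}-a_n\le\alpha_n\Big[-\kappa a_n+2\langle v_{\xi_n},x_n-u^*\rangle-\frac{\lambda_n}{4\alpha_n}q_n^2+2VC\alpha_n+\frac{4V^2\alpha_n}{\lambda_n}\Big].\tag{3.8}$$

**Step 3.** *Averaging over a window.* Fix $\varepsilon\in(0,1)$. Take $m,\delta,G$ from Lemma 3.3 and define $b_n$ as in Lemma 3.4. Put $M=2V\Delta m(2m/\delta)^2$ and

$$c_n=-\kappa a_n+2\langle v_{\xi_n},x_n-u^*\rangle-Mq_n^2+\varepsilon,\qquad\bar a_n=\frac1m\sum_{j<m}a_{n+j}.$$

By (3.8) and (ii), $a_{n+1}-a_n\le\alpha_nc_n$ for large $n$. By Step 1, $|c_n|\le C_\varepsilon$ for a constant $C_\varepsilon$. We claim that, for large $n$,

$$\frac1m\sum_{j<m}c_{n+j}\le-\kappa\bar a_n+7\varepsilon+2V\Delta\,b_n.\tag{3.9}$$

The inner products contribute at most $2V\Delta$ to the left side, so the claim holds if $b_n=1$. It also holds if $q_{n+j}>\delta/(2m)$ for some $j<m$, since then $Mq_{n+j}^2/m\ge2V\Delta$. In the remaining case, (3.7) gives

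$$\|x_{n+j}-x_n\|\le\delta/2+Cm\alpha_n\le\delta\qquad(j<m).$$

Lemma 3.3 then applies with $\zeta_j=\xi_{n+j}$ and $z_j=x_{n+j}$, and proves (3.9).

We have $\bar a_{n+1}-\bar a_n\le\frac1m\sum_{j<m}\alpha_{n+j}c_{n+j}$. Replacing each $\alpha_{n+j}$ by $\alpha_n$ costs at most $g_n=C_\varepsilon(\alpha_n-\alpha_{n+m-1})$. By (i), $g_n\ge0$ and $\sum g_n<\infty$. Therefore, for large $n$,

$$\bar a_{n+1}\le(1-\kappa\alpha_n)\bar a_n+\alpha_n(7\varepsilon+2V\Delta\,b_n)+g_n.\tag{3.10}$$

**Step 4.** *Convergence.* Set

$$Z_l=14\varepsilon+2V\Delta\sum_{n\in I_l}\alpha_nb_n+\sum_{n\in I_l}g_n.$$

Iterating (3.10) through a block gives, for large $l$,

$$\bar a_{n_{l+1}}\le e^{-\kappa}\bar a_{n_l}+Z_l,\qquad\bar a_n\le\bar a_{n_l}+Z_l\quad(n\in I_l).$$

Moreover, $a_{n+1}\le a_n+C_\varepsilon\alpha_n$ implies $a_{n+m}\le\bar a_n+mC_\varepsilon\alpha_n$. These inequalities also hold in expectation. With $C_1=1+(1-e^{-\kappa})^{-1}$ we conclude that

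$$\limsup_na_n\le C_1\limsup_lZ_l,\qquad\limsup_n\mathbb Ea_n\le C_1\limsup_l\mathbb EZ_l.$$

Since $\mathbb Eb_n\le\varepsilon$, the second bound is at most $C_1(14+4V\Delta)\varepsilon$. In cases (a)–(c), Lemma 3.4 shows that the first is almost surely at most $C_1(14+2V\Delta C_0)\varepsilon$. None of these constants depends on $\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves both assertions. □

For example, $\alpha_n=1/(n+2)$ and $\sigma_n=\sqrt{\alpha_n}$ satisfy (i), (ii) and (a). This choice requires no knowledge of $\|A_\xi\|$, $\beta$, $\mu$ or the law of the stream.

We next show that none of the three conditions on $\{\alpha_n\}$ can be weakened, even on the real line with only $A_\xi$ random. Consider the data

$$H_1=H_2=\mathbb R,\quad\Xi=\{0,1\},\quad A_\xi x=\xi x,\quad S=D=I,\quad T=0,\quad\gamma=\tfrac12,\quad f\equiv2.\tag{3.11}$$

They satisfy (A1)–(A6). If $\nu(\{1\})>0$, then $\Omega=\{0\}$ and $u^*=0$.

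**Theorem 3.6.** Assume (i) and (ii). In each of the following situations there is a stream of the stated kind for which Algorithm 3.1, applied to (3.11), almost surely fails to converge to $u^*$.

1. If $\sup_nn\alpha_n=\infty$: a strongly mixing stream.
2. If $s>0$ and $\sum_n\alpha_n^{1+s}=\infty$: a stream with $\operatorname{mix}(j)=O(j^{-s})$.
3. If $\alpha_n\log n\not\to0$: an independent stream.

*Proof.* If $\xi_n=0$ for $a\le n<b$, then

$$1-x_b=(1-x_a)\prod_{a\le n<b}(1-\alpha_n).$$

So $x_n\to0$ is impossible if, for some $c>0$, runs of zeros of weight at least $c$ start arbitrarily late. We construct streams with $\mathbb P(\xi_0=1)>0$ that almost surely have such runs.

For the first two assertions, let $L_0,L_1,\dots$ be independent copies of a nonnegative integer variable $L$ with $\mathbb EL<\infty$ and $\mathbb P(L=0)>0$. Put $\xi_n=0$ if $L_i>i-n$ for some $i\ge n$, and $\xi_n=1$ otherwise. This sequence is stationary and ergodic, since $\xi_n$ is a fixed function of $(L_n,L_{n+1},\dots)$. Also

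$$\mathbb P(\xi_0=1)=\prod_{i\ge0}\mathbb P(L\le i)>0.$$

Replace all $L_i$ with $i\ge n+j$ by $0$. This changes $(\xi_0,\dots,\xi_n)$ with probability at most $\sum_{i\ge j}\mathbb P(L>i)$. The modified vector is independent of the original variables $\xi_{n+j},\xi_{n+j+1},\dots$. Hence

$$\operatorname{mix}(j)\le2\sum_{i\ge j}\mathbb P(L>i)\to0.\tag{3.12}$$

Suppose that

$$\sum_n\mathbb P(L\ge1/\alpha_n)=\infty.\tag{3.13}$$

By the second Borel–Cantelli lemma, almost surely $L_n\ge1/\alpha_n$ infinitely often. For such $n$ the stream vanishes at all indices in $(n-L_n,n]$. The left endpoints tend to infinity, because the value $1$ occurs infinitely often. By monotonicity, these runs eventually have weight at least $L_n\alpha_n\ge1$. It remains to choose $L$ satisfying (3.13).

For assertion 1, choose $N_i$ with $N_i\alpha_{N_i}\ge4^i$ for $i\ge1$, and put $l_i=\lceil1/\alpha_{N_i}\rceil\le2/\alpha_{N_i}$. Let the law of $L$ place mass $2^{-i-1}/l_i$ at $l_i$ for each $i$, and the remaining mass at $0$. Then $\mathbb EL=1/2$. Since $1/\alpha_n\le l_i$ for $n\le N_i$, the sum in (3.13) is at least $N_i2^{-i-1}/l_i\ge2^{i-2}$ for every $i$.

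For assertion 2, let $\mathbb P(L\ge i)=\frac12i^{-1-s}$ for $i\ge1$. Then (3.12) gives $\operatorname{mix}(j)=O(j^{-s})$, and $\mathbb P(L\ge1/\alpha_n)\ge\frac12(\alpha_n/2)^{1+s}$ gives (3.13).

For assertion 3, let the $\xi_n$ be fair coin tosses. For large $N$, the interval $[N/2,N]$ contains at least $N/(4\log N)$ disjoint intervals of $\lceil\log N\rceil$ indices. The probability that none is a run of zeros is at most $\exp(-N^{1-\log2}/(8\log N))$, which is summable. So almost surely such a run exists for all large $N$. Its weight is at least $\alpha_N\log N$, which exceeds some $c>0$ infinitely often. □

For constant data we return to the setting of [13].

**Corollary 3.7.** Let $H_1,H_2$ be arbitrary real Hilbert spaces. Let fixed operators $A,D,f,S,T$ satisfy (A2)–(A5), with $\Omega\ne\emptyset$. If $\sum\alpha_n=\infty$ and (ii) holds, then Algorithm 3.1 converges strongly to $u^*=P_\Omega(I-D+\gamma f)u^*$.

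*Proof.* Here Lemma 3.3 holds with $m=1$ and $G=\Xi$, a single point. Otherwise there would be $z_l\in B$ with $q(z_l)\to0$ and $\langle\bar v,z_l-u^*\rangle>3\varepsilon$. By (3.2) and demiclosedness, a weak cluster point would lie in $\Omega$ and violate (3.1).

The proof of Theorem 3.5 now applies with $m=1$ and $b_n=g_n=0$. In this case it uses neither separability nor monotonicity of $\{\alpha_n\}$. □

**Remark 3.8.** Demiclosedness, $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are used in the proof of [13, Theorem 3.4], although its statement does not list them. Some relation between $\alpha_n$ and $\sigma_n$, such as (ii), is needed as well. In (3.11) take $\xi_n\equiv1$, $x_0=1$ and $\sigma_n=\alpha_n=1/(n+2)$. Then $\rho_n=\sigma_n$ satisfies the summability conditions of [13]. However, induction gives

$$x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n\ge\tfrac12,$$

while $u^*=0$. Corollary 3.7 itself is close to known deterministic results such as [23]. The contribution of this paper is Theorems 3.5 and 3.6.

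## 4 Applications

In both examples take $D=I$, $f=0$, $\alpha_n=1/(n+2)$ and $\sigma_n=1/2$.

### 4.1 Compressed sensing

Let $\bar x\in C=\{x\in\ell^2:\|x\|_1\le t\}$. Suppose we observe $z_n=\langle p_n,\bar x\rangle+e_n$, where $p_n\in\ell^2$, $|e_n|\le\eta$, and $\{(p_n,e_n)\}$ is stationary and ergodic. Rangan and Goyal [19] studied this noise model in finite dimensions.

For $\xi=(p,z)$ take $S=P_C$, $A_\xi x=\langle p,x\rangle$ and $T_\xi=P_{[z-\eta,z+\eta]}$. Assume that $e_0$ is independent of $p_0$, that $\pm\eta$ lie in the support of $e_0$, and that no nonzero vector is almost surely orthogonal to $p_0$. For $x\ne\bar x$, the event $|\langle p_0,x-\bar x\rangle-e_0|>\eta$ then has positive probability. Hence $\Omega=\{\bar x\}$.

Theorem 3.5 gives $\|x_n-\bar x\|\to0$ almost surely. No moment of $\|p_0\|$ and no independence between different measurements is required.

### 4.2 Image reconstruction

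Let $H_1$ be $L^2$ of the unit disc and let $H_2=L^2(-1,1)$. Let $A_\xi$ be the parallel-beam projection at angle $\xi$. For an unknown image $\bar x$, take $S=I$ and let $T_\xi$ be the constant map whose value is the measured view $A_\xi\bar x$. With $\nu$ uniform on the circle, the Fourier slice theorem gives $\Omega=\{\bar x\}$.

Use the angles $\xi_n=\xi_0+n\omega$ modulo $2\pi$, with $\omega/\pi$ irrational and $\xi_0$ uniform. This stream is ergodic but not mixing, and no angle is repeated. Since the Radon transform is compact, there is no error bound of the form $\|x-\bar x\|^2\le c\int R_\xi(x)\,d\nu$. Nevertheless, case (a) of Theorem 3.5 gives $x_n\to\bar x$ in $L^2$ for almost every initial angle.

## 5 Conclusions

Under (A1)–(A6), (i) and (ii), the self-adaptive viscosity algorithm of [13] converges in mean square when all its operators are sampled from an arbitrary stationary ergodic sequence. For nonincreasing weights, Theorems 3.5 and 3.6 give the exact conditions for almost sure strong convergence over the classes of ergodic, polynomially mixing and independent data.
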